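\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Phase retrieval for reducible representations]{Phase retrieval for reducible representations of solvable Lie groups and finite nilpotent groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
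F\"uhr and Oussa showed that all irreducible unitary representations of connected, simply connected nilpotent Lie groups do phase retrieval. We determine which direct sums of irreducibles retain this property. For a connected, simply connected solvable Lie group, a countable direct sum of irreducible representations fails to do phase retrieval if and only if the commutator subgroup acts on two of the summands by scalars, through equal or complex conjugate characters. Thus no window works for two copies of a Schr\"odinger representation, while an irreducible representation that is not scalar on the commutator subgroup may be repeated infinitely often.

For finite nilpotent groups the same obstruction occurs, together with a second one: if $m$ copies of an irreducible representation of degree $d$ do phase retrieval, then $m\le d/4+O(\log d)$. For every odd prime power $d$ we give a group of class three that attains this bound up to the logarithmic term.
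\end{abstract}
\maketitle

\noindent\textbf{\small Keywords:} {\small phase retrieval; reducible representation; multiplicity; nilpotent Lie group; solvable Lie group; $p$-group}

\noindent\textbf{\small AMS Subject Classification:} {\small 42C15; 22E27; 20C15; 94A12}

\section{Introduction}

A system of vectors does phase retrieval if every signal is determined, up to a unimodular factor, by the moduli of its inner products with the system. The frame-theoretic form of the problem goes back to \cite{BCE}, and \cite{GKR} is a survey. Many of the systems used in practice, such as Gabor and wavelet systems, are group orbits.

Let $\pi$ be a unitary representation of a group $G$ on a Hilbert space $\cH$. For a \emph{window} $\eta\in\cH$ put $V_\eta f(g)=\langle f,\pi(g)\eta\rangle$. The window \textbf{does phase retrieval} if $|V_\eta f|=|V_\eta h|$ implies $h\in\T f$, where $\T$ is the unit circle. The representation \textbf{does phase retrieval} if it has such a window. Throughout, representations are unitary and strongly continuous, Hilbert spaces are separable, and $G'$ is the commutator subgroup of $G$.

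The general existence theorems in the literature concern irreducible representations. They cover finite Heisenberg groups \cite{BF}, projective representations of finite abelian groups \cite{Li}, and affine groups over prime fields \cite{BFO}. F\"uhr and Oussa \cite{FO} treated all connected, simply connected nilpotent Lie groups, and all $p$-groups of exponent $p$ and order at most $p^{2+p/2}$. Recently F\"uhr \cite{F} settled the irreducible, square-integrable quasi-regular representations that underlie continuous wavelet transforms.

Phase retrieval passes to subrepresentations, by projecting the window. The converse direction is discussed in \cite[Section 2]{FO}, where it is observed that two good windows can add up to a bad one: $\eta\oplus\eta$ fails for the sum $\sigma\oplus\overline\sigma$ of a representation and its contragredient. That observation concerns one particular window. It leaves open whether some other window works, and hence how much of the irreducibility assumption is needed. This is the question we study. The next two examples show the two possible outcomes.

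\begin{example}[The Heisenberg group]\label{ex:heis}
For $\lambda\ne0$, the Schr\"odinger representation $\sigma_\lambda$ of the three-dimensional Heisenberg group acts on $L^2(\R)$ by
\[
\sigma_\lambda(x,\omega,r)f(t)=e^{2\pi i\lambda(r+\omega t)}f(t-x).
\]
Write $\check\eta(t)=\eta(-t)$. The substitution $t\mapsto x-t$ gives
\begin{equation}\label{eq:wigner}
|\langle\check\eta_2,\sigma_\lambda(g)\eta_1\rangle|=|\langle\check\eta_1,\sigma_\lambda(g)\eta_2\rangle|
\end{equation}
for all $g$. So a window $(\eta_1,\eta_2)$ cannot distinguish $(\check\eta_2,0)$ from $(0,\check\eta_1)$, and $\sigma_\lambda\oplus\sigma_\lambda$ does not do phase retrieval.
\end{example}

\begin{example}[The Engel group]\label{ex:engel}
Adding quadratic phases gives an irreducible representation
\[
\sigma(a,b,c,x)f(t)=e^{2\pi i(at^2+bt+c)}f(t-x)
\]
of a four-dimensional, three-step nilpotent group. The commutator subgroup $\{a=x=0\}$ no longer acts by scalars. We will see that the sum of infinitely many copies of $\sigma$ and of $\overline\sigma$ does phase retrieval.
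\end{example}

\subsection{Main contributions}

We call an irreducible representation \emph{of Schr\"odinger type} if $G'$ acts by scalars. Two such representations are \emph{twins} if the resulting characters of $G'$ are equal or complex conjugate.

\begin{itemize}
\item For a connected, simply connected solvable Lie group, a countable direct sum of irreducible representations does phase retrieval if and only if no two summands are twins. The criterion is unchanged if one adds any representation in which $G'$ has no eigenvector (Theorem \ref{thm:lie}).
\item For these groups, the largest multiplicity with which an irreducible representation does phase retrieval is therefore $1$ for Schr\"odinger type, and $\infty$ otherwise (Corollary \ref{cor:dichotomy}).
\item For a finite nilpotent group, $m\ge2$ copies of an irreducible representation of degree $d$ can do phase retrieval only if it is not of Schr\"odinger type and $4m\le d+2\log_2d+3$. For every odd prime power $d$ there is an example in which $4m\le d+2$ suffices (Theorem \ref{thm:finite}).
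\end{itemize}

As in \cite{BBCE,BFO,F}, we linearize the problem by passing to Hilbert--Schmidt operators. In \cite{BFO,F} the linearized map is shown to be injective. For some of our representations it is not injective for any window (Remark \ref{rem:op}). We show instead that, for a generic window, its kernel consists of operators commuting with $\pi(G')$. This leaves a nonlinear question about pairs of summands, which we answer by comparing transcendence degrees.

Identity \eqref{eq:wigner} is classical: it is the Hermitian symmetry of the cross-Wigner distribution \cite[Chapter 1]{Fol}. Reflected windows also underlie the counterexamples of Grohs and Liehr for sampled spectrograms \cite{GL}. The content of Theorem \ref{thm:lie} is that, in its setting, this symmetry is the only obstruction.

\section{Solvable Lie groups}

Unless stated otherwise, $G$ is a connected, simply connected solvable Lie group in this section, and $\g$ is its Lie algebra. Inner products are linear in the first variable, and $u\otimes v$ is the operator $z\mapsto\langle z,v\rangle u$. Thus $h\in\T f$ if and only if $f\otimes f=h\otimes h$. A property is \emph{generic} if it holds on a dense $G_\delta$ set. By Baire's theorem, countably many generic properties hold simultaneously for generic vectors.

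\begin{definition}
Let $G$ be any group. An irreducible representation $\sigma$ is of \textbf{Schr\"odinger type} if $\sigma|_{G'}=\chi_\sigma\cdot\mathrm{id}$ for a character $\chi_\sigma$ of $G'$. Representations $\sigma_1,\sigma_2$ of Schr\"odinger type are \textbf{twins} if $\chi_{\sigma_1}\in\{\chi_{\sigma_2},\overline{\chi_{\sigma_2}}\}$. A representation $\rho$ is \textbf{diffuse} if the operators in $\rho(G')$ have no common eigenvector.
\end{definition}

In particular, one-dimensional representations are of Schr\"odinger type, and any two of them are twins.

\begin{remark}\label{rem:eigen}
Let $v$ be an eigenvector of $\pi(G')$ with character $\chi$. Then $\pi(g)v$ is an eigenvector with character $\chi(g^{-1}\cdot g)$. For $g$ near the identity it is not orthogonal to $v$, so the two characters agree. As $G$ is connected, the eigenspaces of $\pi(G')$ are $G$-invariant. Hence an irreducible representation is either diffuse or of Schr\"odinger type. Direct sums of diffuse representations are clearly diffuse.
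\end{remark}

Let $\sigma$ be of Schr\"odinger type. Write $\chi_\sigma(\exp Z)=e^{i\ell(Z)}$ with $\ell\in[\g,\g]^*$, and put
\[
B(X,Y)=\ell([X,Y]),\qquad W(X)=\sigma(\exp X)\qquad(X,Y\in\g).
\]
Two such representations are twins exactly when $B_1=\pm B_2$. Now $\sigma$ factors through $G/[G,G']$, which is nilpotent of class at most two. So each $\sigma(g)$ equals $W(X)$ for some $X$ depending only on $g$, and
\begin{equation}\label{eq:weyl}
W(X)W(Y)=e^{iB(X,Y)/2}\,W(X+Y).
\end{equation}
By Schur's lemma, $W$ is scalar on the radical of $B$. On a complement $\mathfrak v$ of the radical, $W$ is an irreducible solution of \eqref{eq:weyl}. We will use the Stone--von Neumann theorem \cite[Chapter 1]{Fol}: on a symplectic space of dimension $2n$, every strongly continuous unitary solution of \eqref{eq:weyl} is a multiple of one irreducible solution, given by time-frequency shifts on $L^2(\R^n)$.

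We begin with the obstruction. We prove it for finite groups as well, for use in Section \ref{sec:finite}.

\begin{proposition}\label{prop:twin}
Let $G$ be a finite group, or a connected, simply connected solvable Lie group. If $\sigma_1,\sigma_2$ are twins, then no representation containing $\sigma_1\oplus\sigma_2$ does phase retrieval.
\end{proposition}

\begin{proof}
Let $\sigma_j$ act on $\cH_j$, and assume first that $\chi_{\sigma_1}=\chi_{\sigma_2}$. We claim that there is a unitary $U:\cH_2\to\cH_1$ with
\begin{equation}\label{eq:U}
\sigma_1(g)U\sigma_2(g)\in\T U\qquad(g\in G).
\end{equation}
In the Lie case, $X\mapsto W_1(X)$ and $X\mapsto W_2(-X)=W_2(X)^{-1}$ are irreducible solutions of \eqref{eq:weyl} on $\mathfrak v$, for the same $B$. Any unitary intertwiner between them satisfies \eqref{eq:U}.

In the finite case, $\sigma_j(g)\sigma_j(g')=c\,\sigma_j(g')\sigma_j(g)$ with a scalar $c=c(g,g')$ independent of $j$. Hence the unitary maps $T\mapsto\sigma_1(g)T\sigma_2(g)$ on $\operatorname{Hom}(\cH_2,\cH_1)$ commute. A common eigenvector $U$ satisfies \eqref{eq:U}. Then $U^*U$ commutes with $\sigma_2$ and $UU^*$ with $\sigma_1$, so a multiple of $U$ is unitary.

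Let $(\eta_1,\eta_2)$ be a window for $\sigma_1\oplus\sigma_2$. If some $\eta_j$ is zero, the window is not cyclic and cannot do phase retrieval. Otherwise $(U\eta_2,0)$ and $(0,U^*\eta_1)$ are linearly independent, while \eqref{eq:U} gives
\[
|\langle U\eta_2,\sigma_1(g)\eta_1\rangle|=|\langle U\sigma_2(g)\eta_2,\eta_1\rangle|=|\langle U^*\eta_1,\sigma_2(g)\eta_2\rangle|.
\]

If $\chi_{\sigma_1}=\overline{\chi_{\sigma_2}}$, let $J$ be an antiunitary involution of $\cH_2$. Apply the above to $\sigma_1\oplus J\sigma_2J$ and the window $(\eta_1,J\eta_2)$. It shows that $(\eta_1,\eta_2)$ cannot distinguish $(UJ\eta_2,0)$ from $(0,JU^*\eta_1)$.
\end{proof}

For representations that are not twins, such coincidences can be avoided.

\begin{lemma}\label{lem:nontwin}
Let $\sigma_1,\sigma_2$ be of Schr\"odinger type and not twins. There are dense subspaces $\mathcal D_j\subset\cH_j$ with the following property. If $0\ne\eta_j\in\mathcal D_j$ and $f_j\in\cH_j$ satisfy $|V_{\eta_1}f_1|=|V_{\eta_2}f_2|$, then $f_1=0$ and $f_2=0$.
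\end{lemma}

\begin{proof}
The polynomials $B_1\pm B_2$ on $\g\times\g$ are both nonzero. So we can choose $X,Y$ such that the numbers $b_j=B_j(X,Y)$ satisfy $|b_1|\ne|b_2|$, and $b_j\ne0$ unless $B_j=0$. For $z=s+it$ write $W_j(z)=W_j(sX+tY)$. Let $\mathcal A$ be the set of finite sums of functions $\alpha(z)\beta(\bar z)$, with $\alpha,\beta$ entire. It is an algebra closed under complex conjugation. We first find dense subspaces $\mathcal D_j$ such that
\begin{equation}\label{eq:A}
e^{|b_j||z|^2/2}\,|\langle f,W_j(z)\eta\rangle|^2\in\mathcal A\qquad(f\in\cH_j,\ \eta\in\mathcal D_j).
\end{equation}

If $B_j=0$, then $\sigma_j$ is one-dimensional and we take $\mathcal D_j=\cH_j$. Otherwise $z\mapsto W_j(z)$ is a multiple of the time-frequency shifts on $L^2(\R)$. Let $\gamma$ be the Gaussian vacuum vector of one of the copies. The function $e^{|b_j||z|^2/4}\langle f,W_j(z)\gamma\rangle$ is a Bargmann transform \cite[Section 1.6]{Fol}, so it is entire in $z$ or in $\bar z$, according to the sign of $b_j$. By \eqref{eq:weyl},
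\[
\langle f,W_j(z)W_j(a)\gamma\rangle=e^{-ib_j\operatorname{Im}(\bar za)}\langle W_j(-a)f,W_j(z)\gamma\rangle\qquad(a\in\C),
\]
and the exponential factor lies in $\mathcal A$. Hence \eqref{eq:A} holds for the linear span $\mathcal D_j$ of all the vectors $W_j(a)\gamma$, which is dense.

Suppose now that $|V_{\eta_1}f_1|=|V_{\eta_2}f_2|$ with $f_1,f_2$ not both zero. By irreducibility this function is nonzero at some $g_0$. Replacing $f_j$ by $\sigma_j(g_0)^{-1}f_j$, we may assume that $g_0$ is the identity. By \eqref{eq:A} there are finite sums $\Phi_j(z,w)=\sum_r\alpha_{jr}(z)\beta_{jr}(w)$ of products of entire functions such that $\Phi_2(0,0)\ne0$ and
\[
\Phi_1(z,w)=e^{czw}\,\Phi_2(z,w),\qquad c=\tfrac12(|b_1|-|b_2|)\ne0,
\]
whenever $w=\bar z$. Both sides are entire, so this holds on all of $\C^2$.

For each $z$ near $0$, the function $w\mapsto e^{czw}$ therefore belongs to the field generated over $\C$ by the finitely many $\beta_{jr}$. This field has finite transcendence degree. But if $z_1,z_2,\dots$ are linearly independent over $\mathbb Q$, the functions $e^{cz_kw}$ are algebraically independent, because distinct monomials in them are distinct exponentials. This is a contradiction.
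\end{proof}

We turn to the linear part of the argument. The next lemma is the nilpotent case of the Mautner phenomenon \cite{Moore}. We include its short proof.

\begin{lemma}\label{lem:mautner}
Let $\tau$ be a representation of a connected nilpotent Lie group with Lie algebra $\n$, and let $v$ be a vector. The Lie algebra $\mathfrak h$ of the stabilizer of $v$ is an ideal of $\n$.
\end{lemma}

\begin{proof}
Let $\mathfrak k$ be the normalizer of $\mathfrak h$, and suppose that $\mathfrak k\ne\n$. By nilpotency there is $Y\notin\mathfrak k$ with $[Y,\mathfrak k]\subset\mathfrak k$. For $Z\in\mathfrak h$ put $Z_\varepsilon=\varepsilon^{-1}e^{\varepsilon\ad Y}Z\in\mathfrak k$. Then $\exp Z_\varepsilon$ is the conjugate by $\exp\varepsilon Y$ of an element fixing $v$. Hence
\[
\|\tau(\exp Z_\varepsilon)v-v\|\le2\|\tau(\exp\varepsilon Y)v-v\|\to0\qquad(\varepsilon\to0).
\]
Since $\mathfrak h$ is an ideal of $\mathfrak k$, we also have
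\[
\tau(\exp Z_\varepsilon)v=\tau(\exp(Z_\varepsilon-\varepsilon^{-1}Z))v\to\tau(\exp[Y,Z])v.
\]
So $\exp[Y,Z]$ fixes $v$ for all $Z\in\mathfrak h$. Thus $[Y,\mathfrak h]\subset\mathfrak h$, contrary to $Y\notin\mathfrak k$.
\end{proof}

For $\varphi\in L^1(G)$ put $\tau(\varphi)=\int\varphi(g)\tau(g)\,dg$. We say that a bounded sequence of vectors $u_k$ \textbf{escapes} if $\|\tau(\varphi)u_k\|\to0$ for every $\varphi\in L^1(G)$.

\begin{lemma}\label{lem:escape}
Let $\tau$ be a representation of $G$ without nonzero $G'$-fixed vectors. For every vector $u$ there are $g_k\in G$ such that $\tau(g_k)u$ escapes.
\end{lemma}

\begin{proof}
Steps 1 and 2 prove the following statement.
\begin{quote}
$(*)$ Let $\n$ be a nilpotent ideal of $\g$, and suppose that $\exp[\n,\g]$ fixes no nonzero vector. Then there is $X\in\n$ such that, for every $u$, the vectors $u_k=\tau(\exp(-kX))u$ escape.
\end{quote}

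\noindent\textbf{Step 1: Choosing $X$.}
For $r\ge1$ let $\mathfrak e_r$ be the span of the elements $(\ad X)^rY$ with $X\in\n$, $Y\in\g$. These spaces are $\operatorname{Ad}(G)$-invariant, hence ideals. They decrease from $\mathfrak e_1=[\n,\g]\subset\n$ to $0$. The spaces $\mathcal F_r$ of vectors fixed by $\exp\mathfrak e_r$ are $G$-invariant, and increase from $\mathcal F_1=0$ to the whole space. So $\tau$ is the finite direct sum of its restrictions to the spaces $\mathcal L_r=\mathcal F_{r+1}\ominus\mathcal F_r$.

Fix $r$ with $\mathcal L_r\neq 0$. For $\omega=(X,Y)\in\n\times\g$ put $Z_\omega=(\ad X)^rY$. Let $P_\omega$ be the projection of $\mathcal L_r$ onto the vectors fixed by $\exp\R Z_\omega$. By Lemma \ref{lem:mautner} its range is invariant under $\exp\n$, so $P_\omega$ commutes with $\tau(\exp\n)$. By the mean ergodic theorem, $P_\omega$ is the strong limit of $\frac1k\int_0^k\tau(\exp sZ_\omega)\,ds$. Hence the $P_\omega$ depend measurably on $\omega$ and commute with one another.

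Let $\nu$ be a Gaussian probability measure on $\n\times\g$, and let $N=\dim\mathfrak e_r$. For almost all $(\omega_1,\dots,\omega_N)$ the $Z_{\omega_j}$ span $\mathfrak e_r$, since their determinant is a nonzero polynomial. In that case $P_{\omega_1}\cdots P_{\omega_N}$ projects onto $\mathcal L_r\cap\mathcal F_r=0$. So the positive operator $\int P_\omega\,d\nu(\omega)$ has vanishing $N$th power, and is zero. By separability, $P_\omega=0$ for almost every $\omega$. We fix $\omega=(X,Y)$ such that this holds for all $r$.

\medskip\noindent\textbf{Step 2: Proof of $(*)$.}
We may assume that $u\in\mathcal L_r$. Define positive measures $\mu_k$ by $\langle\tau(\exp sY)u_k,u_k\rangle=\int e^{is\lambda}\,d\mu_k(\lambda)$. Modulo $\mathfrak e_{r+1}$, which acts trivially on $\mathcal L_r$, we have $k^{-r}e^{k\ad X}Y\to Z_\omega/r!$. Therefore
\[
\int e^{is\lambda/k^r}d\mu_k(\lambda)=\langle\tau(\exp(sk^{-r}e^{k\ad X}Y))u,u\rangle\longrightarrow\langle\tau(\exp(sZ_\omega/r!))u,u\rangle .
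\]
By L\'evy's continuity theorem, the images of $\mu_k$ under $\lambda\mapsto\lambda/k^r$ converge weakly. The limit has no atom at $0$, because $P_\omega=0$. It follows that $\mu_k([-R,R])\to0$ for every $R$.

For $\psi\in L^1(\R)$ put $A_\psi=\int\psi(s)\tau(\exp sY)\,ds$. By the Riemann--Lebesgue lemma,
\[
\|A_\psi u_k\|^2=\int\Bigl|\int\psi(s)e^{is\lambda}ds\Bigr|^2d\mu_k(\lambda)\to0.
\]
As $\psi$ runs through an approximate identity, $\tau(\varphi)A_\psi\to\tau(\varphi)$ in operator norm, because right translation is continuous in $L^1(G)$. Hence $\tau(\varphi)u_k\to0$.

\medskip\noindent\textbf{Step 3: The general case.}
Let $\cH'$ be the space of vectors fixed by $[G,G']$, and write $u=u'+u''$ with $u'\in\cH'$ and $u''\perp\cH'$. On $\cH'$ we apply $(*)$ to the nilpotent group $G/[G,G']$ and its whole Lie algebra. This gives $a_k\in G$ such that $\tau(a_k)u'$ escapes. On $(\cH')^\perp$ we apply $(*)$ with the nilpotent ideal $\n=[\g,\g]$, and obtain $X\in[\g,\g]$.

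Let $(\varphi_j)$ be dense in $L^1(G)$. Choose integers $t_k$ so large that $g_k=\exp(-t_kX)a_k$ satisfies $\|\tau(\varphi_j)\tau(g_k)u''\|<1/k$ for all $j\le k$. Then $\tau(g_k)u''$ escapes. So does $\tau(g_k)u'$, since $\tau(\exp(-t_kX))$ commutes with $\tau(G)$ on $\cH'$.
\end{proof}

The lemma lets us perturb a window by a small, distant vector whose contribution can be separated from that of the original window.

\begin{proposition}\label{prop:linear}
Let $\pi$ be a representation of $G$ on $\cH$ whose $G'$-fixed vectors form a space of dimension at most one. For generic $\eta\in\cH$, every Hilbert--Schmidt operator $T$ satisfying
\begin{equation}\label{eq:kernel}
\langle T\pi(g)\eta,\pi(g)\eta\rangle=0\qquad(g\in G)
\end{equation}
commutes with $\pi(G')$.
\end{proposition}

\begin{proof}
Let $\Pi(g)T=\pi(g)T\pi(g)^*$ on the Hilbert--Schmidt operators. Let $\mathcal K$ be the orthogonal complement of the $G'$-fixed vectors of $\Pi$, and $Q$ the projection onto $\mathcal K$. Let $\mathcal C(\eta)$ be the closed span of $\Pi(G)(\eta\otimes\eta)$. Equation \eqref{eq:kernel} says that $T\perp\mathcal C(\eta)$, so we must show that $\mathcal K\subset\mathcal C(\eta)$ for generic $\eta$.

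The projection $Q$ commutes with $\Pi(G)$. It also preserves $\mathcal C(\eta)$, because the projection onto $\mathcal C(\eta)$ preserves the $G'$-fixed vectors. Let $\mathcal F\subset\cH$ be the space of $G'$-fixed vectors. Multiplying $\pi$ by a character of $G$ does not change $\Pi$, so we may assume that $G$ acts trivially on $\mathcal F$. Let $\mathcal M$ be the closed span of the operators $v\otimes\xi$ and $\xi\otimes v$ with $v\in\mathcal F$, $\xi\in\mathcal F^\perp$. It is invariant and has no nonzero $G'$-fixed vectors, so $\mathcal M\subset\mathcal K$.

\medskip\noindent\textbf{Step 1: A perturbation.}
Let $\eta_0=v+u$ with $v\in\mathcal F$, $u\in\mathcal F^\perp$. Given $\zeta\in\mathcal F^\perp$ and $\delta>0$, we find $\eta$ with
\begin{equation}\label{eq:perturb}
\|\eta-\eta_0\|=\|\zeta\|,\qquad\dist\bigl(v\otimes\zeta+\zeta\otimes v+Q(\zeta\otimes\zeta),\ \mathcal C(\eta)\bigr)<\delta .
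\end{equation}
With $w=v+\zeta$, the operator to be approximated is $Q(w\otimes w)$.

Apply Lemma \ref{lem:escape} to the vector $(u,Q(u\otimes u))$ of $\mathcal F^\perp\oplus\mathcal K$. We get $g_k$ such that both $u_k=\pi(g_k)u$ and $Q(u_k\otimes u_k)$ escape. Put $\eta_k=\eta_0+\pi(g_k)^{-1}\zeta$, so that $\pi(g_k)\eta_k=w+u_k$. For real-valued $\varphi\in L^1(G)$, the space $\mathcal C(\eta_k)$ then contains
\[
\Pi(\varphi)Q(w\otimes w)+Q\Pi(\varphi)(u_k\otimes w+w\otimes u_k)+\Pi(\varphi)Q(u_k\otimes u_k).
\]
The last term tends to $0$. For the middle term, put $\psi(g)=(\varphi^**\varphi)(g)\,\overline{\langle\pi(g)w,w\rangle}$. Then $\psi\in L^1(G)$, and
\[
\|\Pi(\varphi)(u_k\otimes w)\|^2=\langle\pi(\psi)u_k,u_k\rangle\to0.
\]
The adjoint $\Pi(\varphi)(w\otimes u_k)$ tends to $0$ as well. Choosing first $\varphi$ from an approximate identity, and then $k$ large, we obtain \eqref{eq:perturb} for $\eta=\eta_k$.

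\medskip\noindent\textbf{Step 2: Generically, $\mathcal M\subset\mathcal C(\eta)$.}
We may assume that $\mathcal F=\C v_0\ne0$. For $\xi\in\mathcal F^\perp$ put $S_\xi=v_0\otimes\xi+\xi\otimes v_0$. The function $\eta\mapsto\dist(S_\xi,\mathcal C(\eta))$ is an infimum of continuous functions, so the set where it is less than $1/n$ is open.

This set is also dense. Indeed, let $\eta_0$ have $v=\alpha v_0\ne0$, and use \eqref{eq:perturb} with $\zeta=\varepsilon\xi/\bar\alpha$ and $\delta=\varepsilon^2$. Then $v\otimes\zeta+\zeta\otimes v=\varepsilon S_\xi$, so both $\|\eta-\eta_0\|$ and $\dist(S_\xi,\mathcal C(\eta))$ are $O(\varepsilon)$.

Let $n$ run through $\mathbb N$ and $\xi$ through a countable dense set. We find that, for generic $\eta$, the space $\mathcal C(\eta)$ contains every $S_\xi$. Linear combinations of $S_\xi$ and $S_{i\xi}$ give $v_0\otimes\xi$ and $\xi\otimes v_0$.

\medskip\noindent\textbf{Step 3: Conclusion.}
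For $\xi\in\mathcal F^\perp$, the set of $\eta$ with $\dist(Q(\xi\otimes\xi),\mathcal C(\eta)+\mathcal M)<1/n$ is again open. It is dense by \eqref{eq:perturb} with $\zeta=\varepsilon\xi$ and $\delta=\varepsilon^2/n$. Together with Step 2, this shows that for generic $\eta$ the space $\mathcal C(\eta)$ contains $\mathcal M$ and all $Q(\xi\otimes\xi)$. Since $Q(v\otimes v)=0$ for $v\in\mathcal F$, polarization shows that these operators span a dense subspace of $\mathcal K$.
\end{proof}

The windows of \cite{FO} also have the \textbf{full support property}: for each $f\ne0$, the zero set of $V_\eta f$ has Haar measure zero. We can keep this property as well.

\begin{lemma}\label{lem:support}
If the cyclic vectors of $\pi$ are dense, then generic vectors have the full support property.
\end{lemma}

\begin{proof}
Let $\Delta$ be the closure of $\sum_jd\pi(X_j)^2$, for a basis $(X_j)$ of $\g$. By Nelson's theorem \cite{Nelson}, $\Delta\le0$ is self-adjoint, and $e^{t\Delta}\eta$ is an analytic vector of $\pi$ for all $t>0$ and all $\eta$. Let $\eta$ be cyclic. An operator $S$ commuting with $\pi(G)$ commutes with the injective operator $e^{t\Delta}$. So $Se^{t\Delta}\eta=0$ forces $S\eta=0$, and then $S=0$. Thus $e^{t\Delta}\eta$ is cyclic. Its matrix coefficients are real analytic, so it has the full support property. Letting $t\to0$ shows that such vectors are dense.

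It remains to see that the other vectors form an $F_\sigma$ set. Exhaust $G$ by an increasing sequence of compact sets $C_n$, and let $z$ run through a countable dense subset of $\cH$. Let $E_{n,z}$ be the set of $\eta$ for which some $f$ satisfies $\|f\|\le1$, $|\langle f,z\rangle|\ge1/n$, and $V_\eta f=0$ on a subset of $C_n$ of measure at least $1/n$. The union of the $E_{n,z}$ is the set in question.

Let $\eta_k\in E_{n,z}$ converge to $\eta$. After passing to a subsequence, the associated $f_k$ converge weakly to some $f$, and then $V_{\eta_k}f_k\to V_\eta f$ pointwise. The zero set of $V_\eta f$ in $C_n$ contains the limit superior of the zero sets of the $V_{\eta_k}f_k$ in $C_n$, and so has measure at least $1/n$. Hence $E_{n,z}$ is closed.
\end{proof}

We can now prove the main result. By Remark \ref{rem:eigen}, it covers every countable direct sum of irreducible representations.

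\begin{theorem}\label{thm:lie}
Let $G$ be a connected, simply connected solvable Lie group, and let
\[
\pi=\rho\oplus\bigoplus_{j\in I}\sigma_j
\]
act on a separable Hilbert space, where $\rho$ is diffuse or zero, and each $\sigma_j$ is irreducible of Schr\"odinger type. The following are equivalent.
\begin{enumerate}
\item[(a)] $\pi$ does phase retrieval.
\item[(b)] There are no indices $j\ne k$ such that $\sigma_j$ and $\sigma_k$ are twins.
\item[(c)] Generic windows do phase retrieval and have the full support property.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by Proposition \ref{prop:twin}. Assume (b), and let $\sigma_j$ act on $\cH_j$.

\medskip\noindent\textbf{Step 1: Eigenvectors of $G'$.}
The characters $\chi_{\sigma_j}$ are distinct and $\rho$ is diffuse. So every eigenvector of $\pi(G')$ lies in a single $\cH_j$. At most one $\sigma_j$ is trivial on $G'$, and such a summand is one-dimensional. Hence Proposition \ref{prop:linear} applies to $\pi$.

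\medskip\noindent\textbf{Step 2: Pairs of summands.}
We show that generic $\eta$ satisfy the following, for all $j,k\in I$:
\begin{equation}\label{eq:pairs}
f\in\cH_j,\quad h\in\cH_k,\quad|V_\eta f|=|V_\eta h|\quad\Longrightarrow\quad f\otimes f=h\otimes h .
\end{equation}
Fix $j,k$. The pairs $(f,h)\in\cH_j\times\cH_k$ with $f\otimes f\ne h\otimes h$ form the union of the weakly compact sets
\[
\bigl\{(f,h):\ \|f\|,\|h\|\le n,\ \bigl||\langle f,z\rangle|-|\langle h,z\rangle|\bigr|\ge1/n\bigr\},
\]
where $n\in\mathbb N$ and $z$ runs through a countable dense set. By passing to weak limits as in Lemma \ref{lem:support}, the windows for which \eqref{eq:pairs} fails on one given such set form a closed set. So \eqref{eq:pairs} defines a $G_\delta$ set.

The condition involves only the components of $\eta$ in $\cH_j$ and $\cH_k$. For $j\ne k$, density follows from Lemma \ref{lem:nontwin}. For $j=k$ we need a dense set of windows doing phase retrieval for $\sigma_j$. This is trivial if $\dim\cH_j=1$. Otherwise $\sigma_j$ acts, up to scalars, by the time-frequency shifts on some $L^2(\R^n)$. There a window does phase retrieval if its ambiguity function is nonzero almost everywhere \cite{GKR}. Nonzero finite linear combinations of time-frequency shifts of a Gaussian are dense. They meet this criterion, since their ambiguity functions are real analytic and nonzero at the origin.

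\medskip\noindent\textbf{Step 3: Phase retrieval.}
Let $\eta$ satisfy \eqref{eq:pairs} and the conclusion of Proposition \ref{prop:linear}, and suppose that $|V_\eta f|=|V_\eta h|$. Then $T=f\otimes f-h\otimes h$ satisfies \eqref{eq:kernel}, so it commutes with $\pi(G')$.

Counting multiplicity, $T$ has at most one positive and at most one negative eigenvalue. Write its spectral decomposition as $T=f'\otimes f'-h'\otimes h'$. The eigenspaces for nonzero eigenvalues are $\pi(G')$-invariant lines, so each of $f',h'$ is zero or an eigenvector of $\pi(G')$. If $T\ne0$, Step 1 gives $j,k$ with $f'\in\cH_j$ and $h'\in\cH_k$. But \eqref{eq:kernel} says that $|V_\eta f'|=|V_\eta h'|$, and so \eqref{eq:pairs} yields $T=0$ after all.

Thus generic windows do phase retrieval. They are in particular cyclic, and Lemma \ref{lem:support} completes the proof of (c).
\end{proof}

For nilpotent $G$ and irreducible $\pi$, this recovers the Lie group theorem of \cite{FO}. The next corollary determines when the example $\sigma\oplus\overline\sigma$ of that paper can be repaired by another window.

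\begin{corollary}\label{cor:dichotomy}
For an irreducible representation $\sigma$ of a connected, simply connected solvable Lie group, the following are equivalent.
\begin{enumerate}
\item[(a)] $\sigma$ is not of Schr\"odinger type.
\item[(b)] $\sigma\oplus\sigma$ does phase retrieval.
\item[(c)] $\sigma\oplus\overline\sigma$ does phase retrieval.
\item[(d)] The sum of countably infinitely many copies of $\sigma\oplus\overline\sigma$ does phase retrieval.
\end{enumerate}
\end{corollary}

\begin{proof}
If (a) holds, the three sums are diffuse. If (a) fails, each of them contains twins.
\end{proof}

\begin{corollary}\label{cor:heis}
Let $\pi$ be a representation of the Heisenberg group in which the center fixes no nonzero vector. Let $m(\lambda)$ be the multiplicity of $\sigma_\lambda$ as a subrepresentation of $\pi$. Then $\pi$ does phase retrieval if and only if $m(\lambda)+m(-\lambda)\le1$ for all $\lambda>0$.
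\end{corollary}

\begin{proof}
Here $G'$ is the center. Each of its eigenspaces is a multiple of some $\sigma_\lambda$, and the orthogonal complement of all the eigenspaces is diffuse. The representations $\sigma_\lambda$ and $\sigma_\mu$ are twins exactly when $\lambda=\pm\mu$.
\end{proof}

\begin{remark}\label{rem:op}
In \cite{F}, a window is said to yield \emph{operator recovery} if \eqref{eq:kernel} forces $T=0$. For $0<\lambda<\mu$, the sum $\sigma_\lambda\oplus\sigma_\mu$ does phase retrieval, yet none of its windows yields operator recovery. To see this, we may assume that both components of the window are nonzero. Let $T$ run through the Hilbert--Schmidt operators on one summand. The Fourier transforms in $(x,\omega)$ of the left side of \eqref{eq:kernel} then run through $A\cdot L^2(\R^2)$, where $A$ is the ambiguity function of that component in suitable linear coordinates. Since $A$ is continuous and $A(0)\ne0$, the two summands produce a common nonzero function. The difference of the corresponding operators satisfies \eqref{eq:kernel}.
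\end{remark}

\section{Finite nilpotent groups}\label{sec:finite}

Li, Juste, Brennan, Cheng and Han proved that every irreducible projective representation of a finite abelian group does phase retrieval \cite[Theorem 1.7]{Li}. Proposition \ref{prop:twin} supplies the converse.

\begin{corollary}
A nonzero projective unitary representation of a finite abelian group does phase retrieval if and only if it is irreducible.
\end{corollary}

\begin{proof}
Up to scalar factors, the representation lifts to a representation of a finite central extension $G$ in which $G'$ acts by scalars. Any two of its irreducible summands are twins.
\end{proof}

Write $m\sigma$ for the sum of $m$ copies of $\sigma$. If $\sigma$ is irreducible of degree $d$, then $m\sigma$ is cyclic only for $m\le d$. So Corollary \ref{cor:dichotomy} has no literal finite analog, and the question becomes how large $m$ can be.

Our examples are finite versions of Example \ref{ex:engel}. Let $q$ be a power of an odd prime $p$, and let $\psi$ be a nontrivial additive character of $\F_q$. The operators
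\[
\sigma(a,b,c,x)f(t)=\psi(at^2+bt+c)f(t-x)\qquad(a,b,c,x\in\F_q)
\]
on $\ell^2(\F_q)$ form a group $E_q$ of order $pq^3$. Its lower central series consists of $E_q$, the subgroup $\{a=x=0\}$, the scalars in $E_q$, and the trivial group. So $E_q$ has class three. It acts irreducibly, since it contains all translations and modulations.

A window for $m\sigma$ is a map $\eta:\F_q\to\C^m$. We choose it by a dimension count of the kind used in \cite{BCE,CEHV}.

\begin{lemma}\label{lem:generic}
If $4m\le q+2$, then almost every $\eta:\F_q\to\C^m$ has the following properties, for complex $m\times m$ matrices $M,A,B$.
\begin{enumerate}
\item[(i)] If $\delta\in\F_q$, $\operatorname{rank}M\le2$, and $\eta(s)^*M\eta(s+\delta)=0$ for all $s$, then $M=0$.
\item[(ii)] If $\delta\ne0$, both $A$ and $B$ have rank at most one, and $\eta(s)^*A\eta(s)=\eta(s+\delta)^*B\eta(s+\delta)$ for all $s$, then $A=B=0$.
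\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\delta$. Replace $\eta(s)$ and $\overline{\eta(s)}$ by independent variables $x_s,y_s\in\C^m$, and let $\Omega=\C^{2mq}$ be the space of these variables. A proper complex algebraic subset of $\Omega$ meets the real form $\{y_s=\bar x_s\}$ in a null set. So it suffices to show that the points of $\Omega$ admitting a nonzero solution lie in a proper algebraic subset.

For this it is enough to split the projective variety of candidates $[M]$, or $[A:B]$, into finitely many locally closed pieces $P$ with the following property: for each point of $P$, the equations define a subset of $\Omega$ of codimension greater than $\dim P$.

For (i), the candidates form a variety of dimension $4m-5$, or $0$ if $m=1$. This is less than $q$. For $M\ne0$, the $q$ equations $y_s^TMx_{s+\delta}=0$ are nontrivial and involve disjoint sets of variables. So the codimension is $q$.

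For (ii), the candidates form a variety of dimension $2(2m-1)-1=4m-3<q$. The equations $y_s^TAx_s=y_{s+\delta}^TBx_{s+\delta}$ define a closed algebraic cone. Such a cone has codimension at least $k$ if it meets some $k$-dimensional linear subspace only in $0$. Given $(x,y)\ne0$, consider the $q$-dimensional subspace $(x_s,y_s)=t_s(x,y)$, $t_s\in\C$. On it the equations read
\begin{equation}\label{eq:cycle}
\alpha t_s^2=\beta t_{s+\delta}^2,\qquad\text{where }\alpha=y^TAx,\quad\beta=y^TBx.
\end{equation}

Suppose that $A\ne\omega B$ for every $p$th root of unity $\omega$. Then we can choose $(x,y)$ with $\alpha^p\ne\beta^p$. Iterating \eqref{eq:cycle} $p$ times gives $\alpha^pt_s^2=\beta^pt_s^2$, so all $t_s$ vanish. The codimension is therefore at least $q$.

The remaining candidates have $A=\omega B\ne0$, and form a variety of dimension $2m-2$. Choose $(x,y)$ with $\alpha,\beta\ne0$, and impose $t_s=0$ for one $s$ in each coset of $\F_p\delta$. Again \eqref{eq:cycle} forces all $t_s$ to vanish. So the codimension is at least $q-q/p\ge2q/3>2m-2$.
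\end{proof}

For the upper bound we use a theorem of Heinosaari, Mazzarella and Wolf \cite{HMW}, in the form quoted in \cite{BCMN}. If $d$ vectors do phase retrieval in $\C^m$, where $m\ge2$, then
\begin{equation}\label{eq:HMW}
d\ge4m-2\kappa-3,
\end{equation}
where $\kappa\le\log_2m$ is the number of ones in the binary expansion of $m-1$.

\begin{theorem}\label{thm:finite}\leavevmode
\begin{enumerate}
\item[(a)] Let $\sigma$ be an irreducible representation of degree $d$ of a finite nilpotent group, and let $m\ge2$. If $m\sigma$ does phase retrieval, then $\sigma$ is not of Schr\"odinger type, and
\[
4m\le d+2\log_2d+3 .
\]
\item[(b)] Let $q$ be an odd prime power, and let $\sigma$ be the above representation of $E_q$, of degree $q$. If $4m\le q+2$, then almost every window does phase retrieval for $m\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proof of (a): The first assertion follows from Proposition \ref{prop:twin}. Irreducible representations of finite nilpotent groups are monomial. So there is an orthonormal basis $e_1,\dots,e_d$ that the group permutes up to phases. Realize $m\sigma$ on $d$-tuples of vectors in $\C^m$, and let $\eta=(\eta_1,\dots,\eta_d)$ do phase retrieval. For $f=(v,0,\dots,0)$ we have
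\[
|V_\eta f(g)|=|\langle v,\eta_s\rangle|,\qquad\text{where }\sigma(g)e_s\in\T e_1 .
\]
Hence $\eta_1,\dots,\eta_d$ do phase retrieval in $\C^m$. In particular $m\le d$, and \eqref{eq:HMW} gives the bound.

Proof of (b): Take $\eta$ as in Lemma \ref{lem:generic}, and suppose that $|V_\eta f|=|V_\eta h|$. The operator $T=f\otimes f-h\otimes h$ on $\ell^2(\F_q,\C^m)$ has rank at most two. Its $m\times m$ blocks $T_{tu}$ satisfy
\begin{equation}\label{eq:blocks}
\sum_{t,u\in\F_q}\psi\bigl(a(u^2-t^2)+b(u-t)\bigr)\,\eta(t-x)^*T_{tu}\,\eta(u-x)=0\qquad(a,b,x\in\F_q).
\end{equation}
Since $q$ is odd, a pair $(t,u)$ with $t\ne u$ is determined by $(u^2-t^2,u-t)$. This is the property behind the quadratic-phase bases of \cite{WF}. By linear independence of the characters of $\F_q^2$, we get $\eta(t-x)^*T_{tu}\eta(u-x)=0$ for all $x$ and all $t\ne u$. By (i), $T$ is block diagonal.

If $T\ne0$, it has either one nonzero block, of rank at most two, or two nonzero blocks $T_{tt},T_{uu}$ of rank one. In the first case \eqref{eq:blocks} contradicts (i) with $\delta=0$. In the second it contradicts (ii) with $A=T_{tt}$, $B=-T_{uu}$ and $\delta=u-t$. Hence $T=0$.
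\end{proof}

\section*{Concluding remarks}

In both settings, passing from the Heisenberg group to the Engel group changes the permitted multiplicity drastically. Over $\R$ it rises from $1$ to $\infty$. Over $\F_q$ with $q$ odd it rises from $1$ to $q/4+O(\log q)$, and no irreducible representation of degree $q$ of a finite nilpotent group exceeds this by more than the logarithmic term.

Theorem \ref{thm:lie} leaves out the representations in which some eigenspace of $G'$ is not a direct sum of irreducibles. For $G=\R^n$, this case is the Fourier-analytic problem of deciding for which measures $\mu$ each $f\in L^2(\mu)$ is determined, up to a phase, by $|\widehat{f\mu}|$. We do not address it. Our windows come from category and dimension arguments, so we obtain neither explicit formulas nor stability estimates.

For finite groups we have a bound and an example, but no classification. It would be interesting to know whether $\sigma\oplus\sigma$ does phase retrieval for every irreducible representation $\sigma$ of a $p$-group that has sufficiently large degree and is not of Schr\"odinger type.

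\begin{thebibliography}{99}

\bibitem{BBCE} R.~Balan, B.~G. Bodmann, P.~G. Casazza and D.~Edidin, Painless reconstruction from magnitudes of frame coefficients, \emph{J. Fourier Anal. Appl.} 15 (2009), 488--501.

\bibitem{BCE} R.~Balan, P.~Casazza and D.~Edidin, On signal reconstruction without phase, \emph{Appl. Comput. Harmon. Anal.} 20 (2006), 345--356.

\bibitem{BCMN} A.~S. Bandeira, J.~Cahill, D.~G. Mixon and A.~A. Nelson, Saving phase: injectivity and stability for phase retrieval, \emph{Appl. Comput. Harmon. Anal.} 37 (2014), 106--125.

\bibitem{BFO} D.~Bartusel, H.~F\"uhr and V.~Oussa, Phase retrieval for affine groups over prime fields, arXiv:2109.07123.

\bibitem{BF} I.~Bojarovska and A.~Flinth, Phase retrieval from Gabor measurements, \emph{J. Fourier Anal. Appl.} 22 (2016), 542--567.

\bibitem{CEHV} A.~Conca, D.~Edidin, M.~Hering and C.~Vinzant, An algebraic characterization of injectivity in phase retrieval, \emph{Appl. Comput. Harmon. Anal.} 38 (2015), 346--356.

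\bibitem{Fol} G.~B. Folland, \emph{Harmonic Analysis in Phase Space}, Princeton University Press, 1989.

\bibitem{F} H.~F\"uhr, Phase retrieval for wavelet transforms in arbitrary dimensions, arXiv:2612.03844.

\bibitem{FO} H.~F\"uhr and V.~Oussa, Phase retrieval for nilpotent groups, arXiv:2201.08654.

\bibitem{GKR} P.~Grohs, S.~Koppensteiner and M.~Rathmair, Phase retrieval: uniqueness and stability, \emph{SIAM Rev.} 62 (2020), 301--350.

\bibitem{GL} P.~Grohs and L.~Liehr, Non-uniqueness theory in sampled STFT phase retrieval, arXiv:2207.05628.

\bibitem{HMW} T.~Heinosaari, L.~Mazzarella and M.~M. Wolf, Quantum tomography under prior information, \emph{Comm. Math. Phys.} 318 (2013), 355--374.

\bibitem{Li} L.~Li, T.~Juste, J.~Brennan, C.~Cheng and D.~Han, Phase retrievable projective representation frames for finite abelian groups, \emph{J. Fourier Anal. Appl.} 25 (2019), 86--100.

\bibitem{Moore} C.~C. Moore, The Mautner phenomenon for general unitary representations, \emph{Pacific J. Math.} 86 (1980), 155--169.

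\bibitem{Nelson} E.~Nelson, Analytic vectors, \emph{Ann. of Math.} 70 (1959), 572--615.

\bibitem{WF} W.~K. Wootters and B.~D. Fields, Optimal state-determination by mutually unbiased measurements, \emph{Ann. Physics} 191 (1989), 363--381.

\end{thebibliography}

\end{document}
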